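# Topology for Equal-Weight Consensus: Integer Average Degrees from Five On Are Strict Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ sensors that average their data by a linear iteration with equal link weights. The convergence speed is set by the Laplacian eigenratio $\gamma=\lambda_2/\lambda_N$. Non-bipartite $k$-regular Ramanujan graphs have $\gamma\ge\gamma_R(k)=(k-2\sqrt{k-1})/(k+2\sqrt{k-1})$. We prove that, for a fixed integer $k\ge5$ and $N\to\infty$, this value cannot be exceeded even with a small linear number of extra links. If the average degrees of a sequence of simple graphs tend to $d\le k+k^{-C}$, with $C$ an absolute constant, then $\limsup\gamma\le\gamma_R(k)$, and the inequality is strict unless $d=k$. Neither regularity nor girth is assumed. Thus the optimal eigenratio is not monotone in the number of links, and the design problem with at most $dN/2$ links is solved asymptotically for every real $d\in[k,k+k^{-C}]$. For $k=3,4$ we prove the same bound for graphs of minimum degree at least $k$. Finally, for every $k\ge3$ we construct networks of average degree $k+1/(k+2)$ that do exceed $\gamma_R(k)$, so the interval has to shrink at least as fast as $1/k$.

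## I. Introduction

A sensor network with $N$ nodes and $M$ links can compute the average of its measurements, or of its log-likelihood ratios, by repeated exchanges between neighbors. When all links carry the same, optimally chosen weight, the error contracts at each step by the factor $(1-\gamma)/(1+\gamma)$, where $\gamma=\lambda_2(L)/\lambda_N(L)$ is the eigenratio of the graph Laplacian [1], [2]. This paper asks how the largest achievable $\gamma$ depends on the average degree $d=2M/N$ when $N$ is large.

Kar, Aldosari, and Moura [1] proposed Ramanujan graphs for this design problem. They observed that a non-bipartite $k$-regular Ramanujan graph has eigenratio at least

$$\gamma_R(k)=\frac{k-2\sqrt{k-1}}{k+2\sqrt{k-1}},$$

and gave a partial converse among regular graphs, based on the Alon–Boppana bound [3]. Batson, Spielman, and Srivastava [4] conjectured that $\gamma\le\gamma_R(d)+o(1)$ for all graphs of average degree $d$, even with weights. This was proved to leading order in large $d$ under a girth condition in [5], and under conditions on odd cycles or on weighted degrees in [6]. The closest work is that of Ma, Tang, Wang, and Zheng [7]. For unweighted graphs, they proved the conjectured bound when the graph is regular or $d\le2$, and disproved it for infinitely many $d$ slightly above $2$.

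These bounds suggest that more links always allow a faster network. Adding a link to a given graph can lower its eigenratio [8], and cusps in the number of links occur for a different measure of synchronizability of directed networks [9]. We know of no earlier result of this kind for the *optimal* eigenratio of large sparse undirected graphs.

Our main result, Theorem 10, shows that this optimum has a strict local maximum at every integer $k\ge5$. There is an absolute constant $C$ such that large graphs of limiting average degree $d\le k+k^{-C}$ satisfy $\limsup\gamma\le\gamma_R(k)$, with strict inequality unless $d=k$. At $d=k$ this is the conjectured bound for all simple graphs. For $k<d\le k+k^{-C}$ it is stronger than the conjecture, since $\gamma_R(k)<\gamma_R(d)$. For $k=3,4$ our proof needs minimum degree at least $k$. Theorem 12 shows that $k^{-C}$ cannot be replaced by $1/(k+2)$.

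The main step is arithmetic. Every integer vector $w$ satisfies $\sum_v w_v^2\ge\sum_v w_v$. We deduce that the spectrum of an infinite graph cannot lie in a slightly dilated copy of the Ramanujan interval. Several of the tools have precedents:

- Chebyshev polynomials were used to bound diameters in [10], and the adjustment of leading coefficients to integers goes back to Fekete and Szegő [12].
- Radial test vectors come from [3]. They are paired with their alternating versions in [5] and [7].
- Section III-C adapts the comparison of entropy, speed, growth, and spectral radius for random walks on groups, due to Guivarc'h, Ledrappier, and others; see [11].
- Section V is in the spirit of the rigidity theorem for regular graphs in [13].

Section II sets up notation and passes to infinite limit graphs. Section III studies their growth and average degree. Section IV proves the arithmetic gap, and Section V treats the undilated interval. Section VI applies these results to topology design. Section VII constructs the faster networks, and Section VIII concludes. The Appendix contains one explicit computation.

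## II. Algebraic Preliminaries

**Graph Laplacian.** Graphs are simple and connected. The Laplacian is defined by $\langle x,Lx\rangle=\sum_{uv\in E}(x_u-x_v)^2$. On an infinite graph of bounded degree it acts on $\ell^2(V)$, and also entrywise on arbitrary functions.

Given a root $o$, we write $|v|=\operatorname{dist}(o,v)$, and $S_n$, $B_n$ for the sphere and the ball of radius $n$. The *parents* and *children* of $v\in S_n$ are its neighbors in $S_{n-1}$ and $S_{n+1}$. Their numbers are $\operatorname{par}(v)$ and $\operatorname{ch}(v)$.

**Notation.** Throughout, $k\ge3$ is an integer and

$$Q=k-1,\qquad q=\sqrt Q,\qquad \mu=q+q^{-1}=k/q,\qquad \lambda_\pm=(q\pm1)^2 .$$

Thus $\gamma_R(k)=\lambda_-/\lambda_+$. Both $A\lesssim B$ and $A=O(B)$ mean that $|A|\le k^cB$ for an *absolute* constant $c$.

**Chebyshev polynomials.** Define $T_n$ by $T_n(\zeta+\zeta^{-1})=\zeta^n+\zeta^{-n}$. Define $U_n$ by $U_{-1}=0$, $U_0=1$, and $U_{n+1}=xU_n-U_{n-1}$. The $T_n$ satisfy the same recursion. With $\|\cdot\|_\infty$ the supremum on $[-2,2]$, we have $\|T_n\|_\infty=2$ and $\|U_n\|_\infty=n+1$. The $U_n$ are orthonormal for the semicircle law $\nu_0$, given by

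$$\int f\,d\nu_0=\frac1{4\pi}\int_0^{2\pi}f(2\cos\vartheta)\,|1-e^{2i\vartheta}|^2\,d\vartheta. \tag{1}$$

**Definition 1.** Let $\sigma>0$. An infinite graph of bounded degree is *$\sigma$-admissible* if the spectrum of $L$ on $\ell^2(V)$ lies in $[\sigma\lambda_-,\sigma\lambda_+]$.

In such a graph all degrees are at most $\sigma\lambda_+\le2\sigma k$. The operator $X=(kI-L/\sigma)/q$ satisfies $\|X\|\le2$ and $X\mathbf 1=\mu\mathbf 1$.

**Local limits.** We use the following facts from [14], [15]. A sequence of finite graphs of bounded degree, each rooted at a uniform vertex, has a subsequence along which the law of every ball around the root converges. The limit is a random rooted graph $(G,o)$. It is *unimodular*, that is, it satisfies the mass transport principle

$$\mathbb E\sum_v f(G,o,v)=\mathbb E\sum_v f(G,v,o)$$

for nonnegative measurable isomorphism-invariant $f$. In a unimodular graph, a property that holds almost surely at the root holds almost surely at every vertex. We write $\mathcal D=\{v:\deg v\ne k\}$.

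**Lemma 2.** Let $G_i$ be finite graphs with $N_i\to\infty$, average degrees tending to $d$, and $\gamma(G_i)\to\gamma\ge\gamma_R(k)$. Along a subsequence, $\lambda_2\to\lambda$ and $\lambda_{N_i}\to\Lambda$ with $\lambda/\Lambda=\gamma$, and there is an infinite local limit $(G,o)$ with $\mathbb E\deg o=d$. Moreover:

(a) $G$ is almost surely $\sigma$-admissible for every $\sigma\in[\Lambda/\lambda_+,\lambda/\lambda_-]$.

(b) If $\mathbb P(o\in\mathcal D)>0$, then $\mathcal D\neq\emptyset$ almost surely.

*Proof.* We have $\lambda_2\le\operatorname{tr}L/(N_i-1)$, so $\lambda_{N_i}=\lambda_2/\gamma(G_i)$ is bounded. All degrees are at most $\lambda_{N_i}$. Hence the subsequence exists.

Every vector on $G_i$ satisfies

$$\lambda_2\big(\|x\|^2-\langle x,\mathbf 1\rangle^2/N_i\big)\le\langle x,Lx\rangle\le\lambda_{N_i}\|x\|^2 .$$

Almost surely, each ball of $G$ occurs in $G_i$ for all large $i$. Therefore $\lambda\|x\|^2\le\langle x,Lx\rangle\le\Lambda\|x\|^2$ for finitely supported $x$ on $G$, which proves (a).

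At least $\lambda_2|A|(1-|A|/N_i)$ edges leave any vertex set $A$ of $G_i$. So $\delta_n=\mathbb P(B_n\cap\mathcal D\ne\emptyset)$ satisfies $\delta_{n+1}\ge\delta_n+\gamma\delta_n(1-\delta_n)$. If $\delta_0>0$, then $\delta_n\to1$. ∎

## III. Admissible Graphs: Growth and Degree

### A. Growth

Put $s_j=Q^{-j}|S_j|$.

**Lemma 3.** In a $\sigma$-admissible graph, for every root, every $n\ge0$, and $0<z<1$,

$$|B_n|\ge\frac{Q^n}4,\qquad s_n\le4\sigma^{2n},\qquad \sum_{j\ge0}s_jz^j\ge\frac1{8(1-z)} .$$

In particular, $\sigma\ge1$.

*Proof.* For $n\ge1$, the vector $T_n(X)\delta_o$ is supported in $B_n$ and has norm at most $2$. Its entries sum to $T_n(\mu)\ge q^n$, so Cauchy–Schwarz gives the first bound. Its entry at $v\in S_n$ is $(\sigma q)^{-n}$ times the number of geodesics from $o$ to $v$, which gives the second. The two bounds together force $\sigma\ge1$. Finally, $\sum_j s_jz^j=(1-z/Q)\sum_j|B_j|(z/Q)^j$. ∎

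### B. Good and Bad Vertices

Call $v$ *good from $o$* if it has exactly one parent and exactly $Q$ children, and *bad from $o$* otherwise. A good vertex may have further neighbors in its own sphere. Let $b_j$ be $Q^{-j}$ times the number of bad vertices in $S_j$.

**Lemma 4.** Let $G$ be $(1+t)$-admissible, with $0\le t\le1$. If $\phi_0=0$ and $\sum_j s_j\phi_j^2<\infty$, then

$$\sum_{j\ge1}b_j\phi_j^2\lesssim\mathcal R:=\sum_{j\ge1}s_j\big[t\phi_j^2+(\phi_j-\phi_{j-1})^2\big].$$

*Proof.* Let $x_v=q^{-|v|}\phi_{|v|}$ and $y_v=(-1)^{|v|}x_v$. Both vectors are constant on spheres. An edge $uv$ with $u\in S_{j-1}$ and $v\in S_j$ satisfies

$$(q+1)(x_u-x_v)^2-(q-1)(y_u-y_v)^2=2Q^{1-j}(\phi_j-\phi_{j-1})^2-2(Q-1)x_v^2 .$$

Also $(q-1)\lambda_+-(q+1)\lambda_-=2(Q-1)$. Summing over the edges gives

$$\begin{aligned}&(q+1)\langle x,(L-\lambda_-)x\rangle+(q-1)\langle y,(\lambda_+-L)y\rangle+2(Q-1)\sum_{v\ne o}(\operatorname{par}(v)-1)x_v^2\\&\qquad=2\sum_{v\ne o}\operatorname{par}(v)\,Q^{1-|v|}(\phi_{|v|}-\phi_{|v|-1})^2 .\end{aligned}$$

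The first and third terms on the left are nonnegative, and the second is at least $-(q-1)t\lambda_+\|x\|^2$. Hence the first and third are $\lesssim\mathcal R$. The third accounts for the vertices with more than one parent.

Since $0\preceq L-\lambda_-\preceq4k$, the bound on the first term gives $\|(L-\lambda_-)x\|^2\lesssim\mathcal R$. If $v\in S_j$ has one parent, then

$$q^j\big((L-\lambda_-)x\big)_v=(1-q^{-1})(\operatorname{ch}(v)-Q)\phi_j+q(\phi_j-\phi_{j-1})-\frac{\operatorname{ch}(v)}q(\phi_{j+1}-\phi_j).$$

The squares of the last two terms, multiplied by $Q^{-j}$ and summed over all $v$, are $\lesssim\mathcal R$, because $\sum_{v\in S_j}\operatorname{ch}(v)^2\lesssim|S_{j+1}|$. A bad vertex with one parent has $|\operatorname{ch}(v)-Q|\ge1$, and the lemma follows. ∎

### C. Average Degree

The next inequality will show that, for $k\ge5$, a large dilation requires many links.

**Theorem 5.** Let $(G,o)$ be an infinite unimodular graph with $\mathbb E\deg o=d$. Suppose that the spectrum of $L$ lies almost surely in $[\lambda,\Lambda]$, where $0<\lambda\le\Lambda<\infty$. Then

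$$\lambda\le(d-2)\Big(1-\frac2{\sqrt\Lambda}\Big).$$

*Proof.* Fix $r>\sqrt\Lambda-1$. Let $y_v=(-r)^{-|v|}$ on $B_n$, and $y_v=0$ elsewhere. Keeping one parent edge for each $v\in B_n\setminus\{o\}$, we get $\Lambda\|y\|^2\ge(r+1)^2(\|y\|^2-1)$. Letting $n\to\infty$,

$$\sum_v r^{-2|v|}\le Z:=\frac{(r+1)^2}{(r+1)^2-\Lambda}. \tag{2}$$

In particular $r>1$.

For $\beta>0$ let

$$g=\beta(L+\beta)^{-1}\delta_o=\frac\beta{\Lambda+\beta}\sum_{j\ge0}\Big(\frac\Lambda{\Lambda+\beta}\Big)^j(I-L/\Lambda)^j\delta_o .$$

The matrix $I-L/\Lambda$ is symmetric and stochastic. So $g$ is a probability vector, $\sum_v g_v|v|<\infty$, and $g_v\ge\beta(\Lambda+\beta)^{-|v|-1}$. These bounds justify the summations by parts below. Also $Lg=\beta(\delta_o-g)$ and $g_o\le\beta/\lambda$. Put

$$F=\sum_{uv\in E}|g_u-g_v|,\qquad \mathcal I=\sum_{uv\in E}(g_u-g_v)\log\frac{g_u}{g_v}.$$

Every $v\ne o$ has $(Lg)_v<0$, and hence a neighbor where $g$ is strictly larger. Thus

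$$\sum_v g_v\deg v=F+2\sum_{uv\in E}\min(g_u,g_v)\ge F+2(1-g_o).$$

By mass transport and the symmetry of $(L+\beta)^{-1}$, the left side has mean $d$. Therefore

$$\mathbb EF\le d-2+2\beta/\lambda. \tag{3}$$

Pairing $Lg$ with the function $|v|$ gives $\beta\sum_v g_v|v|\le F$. Pairing it with $\log g$, and using Jensen's inequality with (2), gives

$$\mathcal I\le-\beta\sum_v g_v\log g_v\le\beta\log Z+2\beta\log r\sum_v g_v|v|\le\beta\log Z+2F\log r .$$

Finally, test $L$ on the unit vector $\sqrt g$. Bound $\tanh$ on $[0,\infty)$ by its tangent at $\frac12\log r$, whose slope $\kappa$ lies in $(0,1)$. We obtain

$$\lambda\le\sum_{uv\in E}|g_u-g_v|\tanh\Big(\frac14\Big|\log\frac{g_u}{g_v}\Big|\Big)\le\frac{r-1}{r+1}F+\frac\kappa4(\mathcal I-2F\log r)\le\frac{r-1}{r+1}F+\frac\beta4\log Z .$$

Take expectations and use (3). Then let $\beta\to0$, and afterwards $r\downarrow\sqrt\Lambda-1$. ∎

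## IV. Admissible Graphs: An Arithmetic Gap

We now show that no graph is $\sigma$-admissible with $\sigma$ slightly larger than $1$. Neither unimodularity nor the average degree is used. Subsection A finds a sphere whose spectral measure is nearly semicircular. Subsection B propagates the indicator of this sphere for a number of steps of order $1/(\sigma-1)$.

### A. A Nearly Semicircular Sphere

For $a\ge1$, let $L_a$ and $X_a$ be the principal submatrices of $L$ and $X$ on $\{v:|v|\ge a\}$. They obey the same spectral bounds as $L$ and $X$. Lemma 3, applied at each vertex of $S_a$, gives

$$|S_{a+j}|\le4\sigma^{2j}Q^j|S_a|. \tag{4}$$

**Lemma 6.** Let $R\ge2$ be an integer, and let $G$ be $\sigma$-admissible with $\sigma=1+t$ and $0<t\le R^{-48}$. There is $a\ge1$ with the following properties, where $\nu$ is the spectral measure of $X_a$ at the unit vector $|S_a|^{-1/2}\mathbf 1_{S_a}$.

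(a) Every polynomial $f$ of degree at most $2R^6$ satisfies $\int f\,d\nu=\int f\,d\nu_0+O(R^{-6}\|f\|_\infty)$.

(b) Every real polynomial $p$, of any degree, satisfies

$$\frac1{|S_a|}\sum_v\big(p(X_a)\mathbf 1_{S_a}\big)_v=\big(1-Q^{-1}+O(R^{-6})\big)p(\mu)+O(\|p\|_\infty).$$

*Proof.* Let $J=2R^6$, and let $\phi_0=0$ and $\phi_j=\sigma^{-2j}$ for $j\ge1$. By Lemma 3, the sum $W=\sum_{j\ge1}s_j\phi_j^2$ is finite and $W\ge\frac1{32t}-1\ge\frac1{64t}$. Lemma 4 gives $\sum_j b_j\phi_j^2\lesssim1+tW\lesssim tW$. Since $Jt\le1$,

$$\sum_{a\ge1}\phi_a^2\sum_{j=0}^Jb_{a+j}\lesssim Jt\sum_{a\ge1}\phi_a^2s_a .$$

We can therefore choose $a\geq1$ with

$$\sum_{j=0}^Jb_{a+j}\lesssim Jt\,s_a\lesssim R^{-42}s_a. \tag{5}$$

Let $e_{-1}=0$, and $e_j=q^{-j}|S_a|^{-1/2}\mathbf 1_{S_{a+j}}$ for $j\ge0$. The vector

$$q^{-1}(kI-L_a)e_j-e_{j+1}-e_{j-1}$$

is supported on the bad vertices of $S_{a+i}$ with $i\ge0$ and $|i-j|\le1$. Its entries are $O(q^{-j}|S_a|^{-1/2})$. Also $\|X_a-q^{-1}(kI-L_a)\|\lesssim t$. By (4) and (5), the errors $r_j=X_ae_j-e_{j+1}-e_{j-1}$ have norm $O(R^{-21})$ for $0\le j<J$.

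Solving the recursion gives

$$U_j(X_a)e_0-e_j=\sum_{i<j}U_{j-1-i}(X_a)r_i,$$

which has norm $O(J^2R^{-21})=O(R^{-9})$ for $j\le J$. Taking the inner product with $e_0$,

$$\int U_j\,d\nu=O(R^{-9})\qquad(1\le j\le J). \tag{6}$$

Expanding $f$ in the $U_j$ and applying Cauchy–Schwarz proves (a).

For (b), let $\rho=L_a\mathbf 1$. It equals $\operatorname{par}(v)$ on $S_a$ and vanishes elsewhere. By (5), $\|\rho-\mathbf 1_{S_a}\|\lesssim R^{-21}|S_a|^{1/2}$. The function $\psi=\mathbf 1-L_a^{-1}\rho$, with the inverse taken in $\ell^2$, satisfies $L_a\psi=0$. Hence $X_a\psi=\mu\psi$. Pairing $\psi$ with the finitely supported vector $w=p(X_a)\mathbf 1_{S_a}$ yields

$$\sum_v w_v=p(\mu)\big(|S_a|-\langle\mathbf 1_{S_a},L_a^{-1}\rho\rangle\big)+\langle w,L_a^{-1}\rho\rangle .$$

The last term is $O(|S_a|\,\|p\|_\infty)$. It remains to note that

$$\langle e_0,L_a^{-1}e_0\rangle=\frac1{\sigma q}\int\frac{d\nu(x)}{\mu-x}=\frac1{\sigma Q}\sum_{j\ge0}q^{-j}\int U_j\,d\nu=\frac1Q+O(R^{-6}).$$

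Here we used (6) for $j\le J$ and $\|U_j\|_\infty=j+1$ for $j>J$. ∎

### B. The Gap

Fix

$$m=30,\qquad \tau=\frac1{216\,m^2Q^2},\qquad E(\zeta)=1+\frac\zeta q+\frac{\zeta^3}{q^3},\qquad \omega(\zeta)=\frac{1-\mu\zeta+\zeta^2}{1-\zeta^2}.$$

For a power series $f$, let $[f]$ be its truncation to degrees less than $m$, and let $\|f\|_2$ be the $\ell^2$ norm of its coefficients.

The polynomial $E$ encodes the indicator of three spheres $S_n\cup S_{n-1}\cup S_{n-3}$ of a regular tree. The identity $\|E\|_2^2=E(1/q)$ expresses that $\sum w_v^2=\sum w_v$ for this vector. Dilating the spectrum will multiply $E$ by $e^{\tau\omega}$, and the next lemma says that the sum of squares then falls below the sum. It is proved in the Appendix.

**Lemma 7.** The polynomial $H=[e^{\tau\omega}E]$ satisfies $\|H\|_2\le4$ and

$$\|H\|_2^2-H(1/q)+16Q^{-m}\le-\frac\tau{8Q}.$$

**Theorem 8.** There is an absolute constant $C_1$ such that, for every $k\ge3$, no graph is $\sigma$-admissible with $1<\sigma\le1+k^{-C_1}$.

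*Proof.* Let $R=k^{c_0}$, where the integer $c_0$ is a large absolute constant. The implied constants below do not depend on $c_0$. Suppose that $G$ is $\sigma$-admissible with $0<t=\sigma-1\le R^{-48}$, and take $a$ and $\nu$ from Lemma 6. Let $n$ be one of the $R^6$ consecutive integers starting at $\lceil\tau/t\rceil$. For large $c_0$,

$$nt=\tau+O(R^{-42}),\qquad nt\le1,\qquad n\ge R^2>2R+m .$$

*Step 1: an integer matrix.* The matrix $q(\sigma X_a-t\mu I)=kI-L_a$ has integer entries. By the Chebyshev recursion, so does $q^jT_j(\sigma X_a-t\mu I)$ for every $j$. Write $E(\zeta)/(1-\zeta^2)=\sum_jf_j\zeta^j$. Each $q^jf_j$ is an integer. Hence $P_n(X_a)$ is an integer matrix, where

$$P_n(x)=q^n\sum_{j<m}f_j\,T_{n-j}(\sigma x-t\mu).$$

To find the leading coefficients of $P_n$, put $x=\zeta+\zeta^{-1}$ and $\sigma x-t\mu=\chi+\chi^{-1}$ with $\chi=\zeta/y$. The equation for $y$ is

$$y+\zeta^2/y=1+\zeta^2+t(1-\mu\zeta+\zeta^2).$$

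On the disc $|\zeta|\le1/(4q)$, the quadratic formula gives an analytic solution $y=1+t\omega(\zeta)+O(t^2)$ with real Taylor coefficients. Modulo $\zeta^m$,

$$q^{-n}\zeta^nP_n(\zeta+\zeta^{-1})\equiv A_n(\zeta):=\frac{y^nE(\chi)}{1-\chi^2}.$$

On the same disc, $A_n=e^{\tau\omega}E/(1-\zeta^2)+O(R^{-42})$. Since $m$ is an absolute constant, Cauchy's estimate shows that the first $m$ coefficients of $A_n$ and of $H/(1-\zeta^2)$ differ by $O(R^{-42})$.

*Step 2: a small polynomial with the same leading coefficients.* Let

$$K(\zeta)=H(\zeta)\sum_{j=0}^{R-1}\Big(1-\frac jR\Big)\zeta^{2j},\qquad\text{so that}\qquad(1-\zeta^2)K=H\Big(1-\frac1R\sum_{j=1}^R\zeta^{2j}\Big). \tag{7}$$

Put $K_n=K+[A_n-K]$. By Step 1, the $m$ coefficients of the correction are $O(1/R)$. The polynomials $K$ and $K_n$ have degree less than $2R+m$, and the absolute values of their coefficients sum to $O(R)$. Define a real polynomial $p_n$ and a vector $w$ by

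$$p_n(\zeta+\zeta^{-1})=\zeta^{-n}K_n(\zeta)+\zeta^nK_n(\zeta^{-1}),\qquad w=q^np_n(X_a)\mathbf 1_{S_a}.$$

Because $K_n\equiv A_n$ modulo $\zeta^m$, the difference $q^np_n-P_n$ has degree at most $n-m$. Therefore $w_v$ is an integer whenever $|v|>a+n-m$, and at these vertices $w_v^2-w_v\ge0$. At all other vertices $w_v^2-w_v\ge-\frac14$. By (4) and $\sigma^{2n}\le e^2<8$,

$$\sum_v(w_v^2-w_v)\ge-\frac14\sum_{j=0}^{n-m}|S_{a+j}|\ge-16\,Q^{n-m}|S_a|. \tag{8}$$

*Step 3: the sum of the entries.* We have

$$q^{-n}p_n(\mu)=K_n(1/q)+Q^{-n}K_n(q)=K(1/q)+O(1/R)+O(Rq^{-n}),$$

and $\|p_n\|_\infty\lesssim R$. Since $n\ge R^2$, Lemma 6(b) and (7) give

$$\frac1{Q^n|S_a|}\sum_vw_v=H(1/q)+O(1/R). \tag{9}$$

*Step 4: the sum of the squares.* For $|\zeta|=1$, we have $p_n(\zeta+\zeta^{-1})=2\operatorname{Re}(\zeta^{-n}K)+O(1/R)$. The average of $(2\operatorname{Re}(\zeta^{-n}K))^2$ over the $R^6$ values of $n$ is at most $2|K|^2(1+|\Theta|)$, where $\Theta=R^{-6}\sum_{j=0}^{R^6-1}\zeta^{2j}$.

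Both $|K|^2$ and $|\Theta|^2$ are polynomials in $\zeta+\zeta^{-1}$ of degree at most $2R^6$. They are bounded by $O(R^2)$ and $1$, respectively. Lemma 6(a), (1), and (7) give

$$2\int|K|^2d\nu=\|(1-\zeta^2)K\|_2^2+O(R^{-4})=\|H\|_2^2+O(R^{-1/2}),\qquad\int|\Theta|^2d\nu\lesssim R^{-6}.$$

It follows that $\int|K|^2|\Theta|\,d\nu\lesssim1/R$. Hence, for at least one value of $n$,

$$\frac1{Q^n|S_a|}\sum_vw_v^2=\int p_n^2\,d\nu\le\|H\|_2^2+O(R^{-1/2}). \tag{10}$$

Combining (8), (9), and (10) with Lemma 7 gives $\tau/(8Q)\lesssim R^{-1/2}$. This is false once $c_0$ is a large enough absolute constant. Take $C_1=48c_0$. ∎

## V. Admissible Graphs: Rigidity

We turn to $\sigma=1$. Here vertices of degree other than $k$ cannot occur with a small positive density.

**Theorem 9.** There is an absolute constant $C_2$ with the following property. Let $k\ge3$, and let $(G,o)$ be unimodular. If almost surely $G$ is $1$-admissible and $\mathcal D\ne\emptyset$, then $d=\mathbb E\deg o>k+k^{-C_2}$.

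*Proof.* *Step 1: each vertex is bad from few roots.* Apply Lemma 4 with $t=0$ and $\phi_j=\min\{j/\ell,\,1,\,(2-j/n)_+\}$, and let $n\to\infty$. Since $s_j\le4$,

$$\sum_{j\ge\ell}b_j\lesssim1/\ell\qquad(\ell\ge1). \tag{11}$$

Call a vertex set $A$ *thin* if $\sum_{u\in A}Q^{-\operatorname{dist}(u,v)}<\infty$. This does not depend on $v$. Finite unions of thin sets are thin, and $V$ is not thin by Lemma 3.

Let $I_v$ be the set of roots from which $v$ is bad. Mass transport and (11) give

$$\mathbb E\sum_{u\in I_o}Q^{-|u|}\lesssim1. \tag{12}$$

So almost surely every $I_v$ is thin. In particular, every vertex is good from some root, and so has degree at least $k$. Consequently $\mathbb P(o\in\mathcal D)\le d-k$.

*Step 2: almost surely, if $\deg w=k$ and $v$ is a neighbor of $w$, the set of roots for which $v$ is a parent of $w$ is not thin.* For $\frac12<z<1$, put

$$f_z(w)=(1-z)\sum_u(z/Q)^{\operatorname{dist}(u,w)}.$$

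By Lemma 3, $\frac18\le f_z\le4$. If $w$ is good from $u$, the Laplacian of $(z/Q)^{\operatorname{dist}(u,\cdot)}$ at $w$ equals

$$-z^{-1}(1-z)(Q-z)\,(z/Q)^{\operatorname{dist}(u,w)} .$$

If $w$ is bad from $u$, it is $O(Q^{-\operatorname{dist}(u,w)})$. Thus (12) gives $\mathbb E|Lf_z(o)|\lesssim1-z$. By mass transport,

$$\mathbb E\sum_{v\sim o}\big(f_z(v)-f_z(o)\big)^2=2\,\mathbb E\big[f_z(o)\,Lf_z(o)\big]\to0\qquad(z\uparrow1).$$

By Fatou's lemma, almost surely $\liminf_{z\uparrow1}|f_z(v)-f_z(w)|=0$ on every edge $vw$.

Suppose that the set in question is thin. For all roots outside its union with $I_w$, the vertex $w$ is good and $v$ is not its parent. Since $\deg w=k$, the vertex $v$ is then a child of $w$. Hence $f_z(v)-(z/Q)f_z(w)\to0$, and $\liminf_{z\uparrow1}(f_z(w)-f_z(v))\ge\frac1{16}$. This is a contradiction.

*Step 3: a non-backtracking walk $w_0,\dots,w_r$ whose interior vertices have degree $k$ is the unique geodesic between its ends.* We may assume $r\ge2$. By Steps 1 and 2, there is a root from which $w_1,\dots,w_r$ are good and $w_0$ is the parent of $w_1$. Inductively, each $w_{i+1}$ is a child of $w_i$. So the walk is a geodesic. Any geodesic from $w_0$ to $w_r$ must move from parent to child at each step, and $w_1,\dots,w_r$ have unique parents. This proves uniqueness.

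*Step 4: if a non-backtracking walk $o=w_0,\dots,w_r$, with $r\ge1$, meets $\mathcal D$ for the first time at $w_r$, then $w_r$ is bad from $o$.* By Step 3, $w_r\in S_r$. Suppose that $w_r$ is good. Its degree exceeds $k$, so it has a neighbor $u\in S_r$.

Let $i$ be the largest index with $\operatorname{dist}(w_i,u)=r-i$. Then $0\le i<r$. Let $x$ follow $w_i$ on a geodesic from $w_i$ to $u$. By maximality, $x\ne w_{i+1}$. Step 3, applied to $x,w_i,\dots,w_r$, gives $\operatorname{dist}(x,w_r)=r-i+1$. But $\operatorname{dist}(x,w_r)\le\operatorname{dist}(x,u)+1=r-i$, a contradiction.

*Step 5: the hitting time of $\mathcal D$.* Run the non-backtracking random walk from $o$, and let $\theta\ge0$ be the first time it is in $\mathcal D$. For $r\ge1$, each walk of length $r$ with $\theta=r$ has probability $k^{-1}Q^{1-r}\le Q^{-r}$. By Steps 3 and 4, these walks end at distinct bad vertices of $S_r$. So (11) gives

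$$\mathbb P(\ell\le\theta<\infty)\lesssim1/\ell .$$

The transition matrix of the walk on directed edges is doubly stochastic. By mass transport, the graph seen from the successive edges $\vec e_1,\vec e_2,\dots$ of the walk is stationary once the law of $(G,o)$ is weighted by $\deg o/d$. All degrees lie in $[k,2k]$, so

$$\mathbb P(\theta<\ell)\le2\ell\,\mathbb P(o\in\mathcal D)\le2\ell(d-k).$$

We claim that $\theta<\infty$ almost surely. Let $\psi(\vec e)$ be the probability that no edge of the walk starting with $\vec e$ has its head in $\mathcal D$. Under the weighted law, $\psi(\vec e_1)$ and $\psi(\vec e_2)$ have the same distribution, and $\psi(\vec e_1)\le\mathbb E[\psi(\vec e_2)\mid G,\vec e_1]$. So equality holds, and comparing second moments gives $\psi(\vec e_1)=\psi(\vec e_2)$ almost surely.

Since all degrees are at least $3$, it follows that $\psi$ takes a single value on all edges entering or leaving a given vertex. Hence $\psi$ is constant on $G$. It vanishes on edges pointing into $\mathcal D$, so $\psi=0$, as claimed.

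We conclude that $1\le2\ell(d-k)+O(1/\ell)$. Choose $\ell$ to be an absolute power of $k$ for which the last term is at most $\frac12$. Then $d-k\ge1/(4\ell)$. ∎

## VI. Topology Design: Ramanujan Graphs

### A. Optimality Against Denser Networks

**Theorem 10.** There is an absolute constant $C$ with the following property. Let $k\ge5$ be an integer. Let $G_i$ be connected simple graphs with $N_i\to\infty$ whose average degrees tend to $d\le k+k^{-C}$. Then

$$\limsup_{i\to\infty}\frac{\lambda_2(L(G_i))}{\lambda_{N_i}(L(G_i))}\le\frac{k-2\sqrt{k-1}}{k+2\sqrt{k-1}},$$

and the inequality is strict unless $d=k$. The same holds for $k=3,4$ if every $G_i$ has minimum degree at least $k$.

*Proof.* Suppose that the limit superior $\gamma$ is at least $\gamma_R(k)$. We must show that $\gamma=\gamma_R(k)$ and $d=k$. Pass to a subsequence with $\gamma(G_i)\to\gamma$, and take $(G,o)$, $\lambda$, and $\Lambda$ from Lemma 2. Put $\sigma=\lambda/\lambda_-$. Lemmas 2(a) and 3 give

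$$1\le\Lambda/\lambda_+\le\sigma. \tag{13}$$

We claim that $\sigma=1$. Otherwise Theorem 8 gives $\sigma>1+\varepsilon$, where $\varepsilon=k^{-C_1}$.

First let $k\ge5$, so that $(q+1)/(q-1)\le3$. Put $h=\sqrt\sigma-1\ge\varepsilon/3$. Theorem 5, applied to the interval $[\sigma\lambda_-,\sigma\lambda_+]$, gives

$$d-2\ge(k-2)\,\frac{(1+h)^3}{1+h\,\frac{q+1}{q-1}}\ge(k-2)\Big(1+\frac{3h^2}{1+3h}\Big).$$

Thus $d\ge k+\varepsilon^2/2$, which is impossible when $C\ge2C_1+1$.

Now let $k\in\{3,4\}$, with minimum degree at least $k$. Fix an integer $R>8(k+1)/(\varepsilon\lambda_-)$. A vertex within distance $R$ of $\mathcal D$ is joined to some $v\in\mathcal D$ by a path of length at most $R$ whose other vertices have degree $k$. A given $v$ serves at most $k^R\deg v$ vertices in this way. By mass transport,

$$\mathbb P(B_R\cap\mathcal D\ne\emptyset)\le k^R\,\mathbb E[\deg o;\ o\in\mathcal D]\le k^R(k+1)(d-k),$$

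which is less than $1$ for large $C$. On the event $B_R\cap\mathcal D=\emptyset$, the vector $x_v=q^{-|v|}\mathbf 1_{B_R}(v)$ satisfies $\langle x,Lx\rangle\le\lambda_-\|x\|^2+k+1$. Lemma 3 gives $\|x\|^2\ge\frac12\sum_{n\le R}Q^{-n}|B_n|\ge R/8$. So $\sigma<1+\varepsilon$, again a contradiction.

Hence $\sigma=1$, and (13) gives $\gamma=\gamma_R(k)$. If $d\ne k$, then $\mathbb P(o\in\mathcal D)>0$. Lemma 2(b) and Theorem 9 then give $d>k+k^{-C_2}$, which is impossible when $C\ge C_2$. ∎

### B. The Optimal Eigenratio

For real $d\ge2$, let $\Gamma(d)$ be the supremum of $\limsup\gamma(G_i)$ over all sequences with $N_i\to\infty$ and $2M_i/N_i\to d$. A diagonal argument shows that the supremum is attained. This is the large-network value of the design problem of [1].

**Corollary 11.** Let $k\ge5$ be an integer.

(a) $\Gamma(d)<\Gamma(k)=\gamma_R(k)$ for every $d\in[2,k+k^{-C}]$ with $d\ne k$.

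(b) Fix $d\in[k,k+k^{-C}]$. The largest eigenratio of a connected simple graph with $N$ vertices and *at most* $dN/2$ edges tends to $\gamma_R(k)$ as $N\to\infty$ with $kN$ even.

*Proof.* By Friedman's theorem [16], for $kN$ even there are simple $k$-regular graphs whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{k-1}+o(1)$. Their eigenratio is at least $\gamma_R(k)-o(1)$. The upper bounds follow from Theorem 10. ∎

In design terms, suppose that $k\ge5$ and the budget allows average degree $d\in(k,k+k^{-C}]$. For large $N$, every network that spends the whole budget converges more slowly than a non-bipartite $k$-regular Ramanujan graph.

## VII. Random Lifts With More Links

A somewhat larger budget does help. The networks below have one sensor of degree $k+1$ for every $k+1$ sensors of degree $k$.

**Theorem 12.** For every integer $k\ge3$,

$$\Gamma\Big(k+\frac1{k+2}\Big)>\gamma_R(k).$$

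*Proof.* Let $G_0$ be the complete graph $K_{k+2}$ with the edges of a $(k+1)$-cycle removed. Call the vertex outside the cycle the *hub*, and the others *ordinary*. Replace each vertex by $n$ copies, with $n$ even, and each edge by a uniformly random bijection between the two sets of copies. Add a uniformly random perfect matching on the copies of each ordinary vertex. All choices are independent.

The resulting graph is simple. Each hub has $k+1$ ordinary neighbors. Each ordinary vertex is adjacent to one hub and $Q$ ordinary vertices. The average degree is $k+1/(k+2)$.

Put $\sigma=1+Q^{-2}$ and $\mathcal J=(\sigma\lambda_-,\sigma\lambda_+)$. It suffices to show that, with high probability, the spectrum of $L$ on $\mathbf 1^\perp$ lies in a fixed compact subset of $\mathcal J$.

On vectors that are constant on each set of copies, $L$ acts as the Laplacian of $G_0$. Its nontrivial eigenvalues lie in $[k-2,k+2]\subset\mathcal J$. On the orthogonal complement we use the theorem of Bordenave and Collins [17, Theorem 2]. It states that, for a self-adjoint linear combination of the identity and of independent uniform permutations and matchings, with fixed matrix coefficients, the spectrum on this complement converges in probability, in Hausdorff distance, to the spectrum of the corresponding operator on the free product. Here that operator is a direct sum of copies of the Laplacian of the infinite tree $\mathcal T$ with the adjacency pattern above. It remains to show that the spectrum of $\mathcal T$ lies in $\mathcal J$.

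Orient $\mathcal T$ toward an end, so that each vertex $v$ has one parent $v'$. Let $g=\pm1/q$, $y=(1-g)^2$, and $z=\sigma y/g^2$. Then $z$ is the left endpoint of $\mathcal J$ if $g>0$ and the right endpoint if $g<0$. In both cases $k-z=2/g-g^2y$.

For nonzero numbers $r_v$ and finitely supported $x$,

$$\langle x,(L-z)x\rangle=\sum_v\frac{(r_vx_{v'}-x_v)^2}{r_v}+\sum_v\Phi_vx_v^2,\qquad\Phi_v=\deg v-z-\frac1{r_v}-\sum_{u:\,u'=v}r_u .$$

Take $r_v=\alpha:=g(1-gy)$ at hubs, $r_v=\beta:=g/(1-g^3y)$ at children of hubs, and $r_v=g$ elsewhere. All three numbers have the sign of $g$. Substituting $Q=g^{-2}$ gives $\Phi_v=0$ at ordinary vertices. At a hub,

$$\frac{\Phi_v}{g^2y}=\Big(\frac1{1-gy}-1\Big)+\Big(\frac1{(1-g)(1-gy)}-\frac{1+g^2}{1-g^3y}\Big).$$

Both brackets have the sign of $g$. For the second, compare $(1-g)^{-1}$ with $1+g^2$, and $(1-gy)^{-1}$ with $(1-g^3y)^{-1}$.

Now decrease $|\alpha|$ slightly and increase $|\beta|$ slightly. Then all three values of $\Phi_v$ are nonzero and have the sign of $g$. Hence $\operatorname{sgn}(g)(L-z)$ is bounded below by a positive multiple of the identity, for both choices of $g$. ∎

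For $k\ge5$, Corollary 11 and Theorem 12 show that the extra average degree needed to exceed the Ramanujan value is of polynomial order in $1/k$:

$$k^{-C}\le\inf\{d:\Gamma(d)>\gamma_R(k)\}-k\le\frac1{k+2}.$$

## VIII. Conclusion

For equal-weight consensus on large networks and every integer $k\ge5$, the Ramanujan eigenratio $\gamma_R(k)$ is the best achievable with average degree at most $k+k^{-C}$. Within this range it is reached only at limiting average degree $k$. The optimum is therefore not monotone in the number of links, and it exceeds $\gamma_R(k)$ at average degree $k+1/(k+2)$.

The results have three limitations. The exponent $C$ supplied by the proof is large, and we give no rate of convergence in $N$. For $k=3,4$, Theorems 8 and 9 hold in full, but Theorem 5 is too weak to exclude larger dilations, which is why we assume a minimum degree. Finally, the arithmetic argument relies on equal weights and says nothing about networks with individually tuned link weights.

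## Appendix

*Proof of Lemma 7.* The coefficients of $\omega$ are $1,-\mu,2,-\mu,2,\dots$, and $2\le\mu\le\frac32q$. So the operator $\Omega f=[\omega f]$ on polynomials of degree less than $m$ has norm at most $m\mu$. Put $\eta=\tau m\mu\le1$. Since $H=e^{\tau\Omega}E$,

$$H=E+\tau\Omega E+r,\qquad\|r\|_2\le\eta^2\|E\|_2,\qquad\|H-E\|_2\le2\eta\|E\|_2 .$$

We have $\|E\|_2^2=E(1/q)=1+Q^{-1}+Q^{-3}\le\frac{13}8$, which gives $\|H\|_2\le4$. Also $|r(1/q)|\le\sqrt2\,\|r\|_2$. Expanding the square,

$$\|H\|_2^2-H(1/q)\le2\tau\langle E,\Omega E\rangle+\tau\,|(\Omega E)(1/q)|+12\eta^2. \tag{14}$$

We bound the three terms in turn. With $u=q^{-1}+q^{-3}$,

$$\langle E,\Omega E\rangle=1-\mu u+u^2=(1-qu)(1-u/q)=-\frac1Q\Big(1-\frac1Q-\frac1{Q^2}\Big)\le-\frac1{4Q}.$$

Since $\omega(1/q)=0$, the number $(\Omega E)(1/q)$ is minus the tail of the series of $\omega E$ at $1/q$. Thus

$$|(\Omega E)(1/q)|\le\frac{\mu(1+u)q^{-m}}{1-1/q}\le11\,q^{1-m}\le\frac1{8Q}.$$

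Finally, $12\eta^2\le27\tau^2m^2Q=\tau/(8Q)$.

The right side of (14) is therefore at most $-\tau/(4Q)$. It remains to check that $16Q^{-m}\le\tau/(8Q)$. This is the inequality $Q^{27}\ge128\cdot216\cdot900$, which holds for $Q\ge2$. ∎
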